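# A SHORT PROOF OF A CORRECTED WEAK CONVERGENCE THEOREM FOR THE MODIFIED EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified extragradient method of Ceng, Petruşel and Yao seeks, in a Hilbert space, a fixed point of a nonexpansive mapping that also solves a monotone Lipschitz variational inequality. Their weak convergence theorem is false as printed, because its averaging parameters $\alpha_n$ may vanish. Assuming that a common solution exists, and keeping their conditions on $\alpha_n$ and on the step sizes, we prove that its conclusion holds exactly when the differences of consecutive iterates tend weakly to zero. This happens whenever $\liminf\alpha_n>0$. Their summability and boundedness assumptions are not needed. The proof is elementary and treats the fixed point problem and the variational inequality through a single inequality.

**Key Words and Phrases:** Extragradient method, nonexpansive mapping, monotone variational inequality, Minty's lemma, weak asymptotic regularity.

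**2020 Mathematics Subject Classification:** 47J25, 47H09, 47H05, 49J40.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. We fix a monotone $k$-Lipschitz mapping $A:C\to H$, where $k>0$, and a nonexpansive mapping $S:C\to C$. Thus, for $u,v\in C$,

$$\langle Au-Av,u-v\rangle\ge0,\qquad \|Au-Av\|\le k\|u-v\|,\qquad \|Su-Sv\|\le\|u-v\|.$$

Write $F(S)$ for the fixed point set of $S$, and put

$$\Omega=\{u\in C:\ \langle Au,v-u\rangle\ge0\ \ \forall v\in C\},\qquad \Gamma=F(S)\cap\Omega.$$

Takahashi and Toyoda (Ref. 1) showed how to approximate a point of $\Gamma$ when $A$ is inverse-strongly-monotone. Nadezhkina and Takahashi (Ref. 2) removed that restriction by means of Korpelevich's extragradient step (Ref. 3).

**Theorem 1.1** (Ref. 2). *Suppose $\Gamma\ne\emptyset$. Let $\{\alpha_n\}$ and $\{\lambda_n\}$ lie in compact subintervals of $(0,1)$ and $(0,1/k)$, respectively. Starting from $x_0\in C$, define*

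$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nAy_n).$$

*Then $\{x_n\}$ and $\{y_n\}$ converge weakly to $\lim_nP_\Gamma x_n$.*

Ceng, Petruşel and Yao (Ref. 4) then proposed the scheme

$$\begin{cases}x_0\in C,\\ y_n=P_C[(1-\beta_n)(x_n-\lambda_nAx_n)+\beta_nP_C(x_n-\lambda_nAx_n)],\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nAy_n),\end{cases}\tag{1}$$

where $\alpha_n,\beta_n\in[0,1]$, $\lambda_n\in(0,1/k)$, and

$$\limsup_{n\to\infty}\alpha_n<1,\qquad 0<\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n<1/k.\tag{2}$$

Their main theorem makes the following assertion.

**Statement 1.2** (Theorem 3.1 in Ref. 4). *If $\Gamma\neq\emptyset$, (2) holds, $\sum_n\beta_n^2<\infty$ and $\{Ax_n\}$ is bounded, then both sequences in (1) converge weakly to $\lim_nP_\Gamma x_n$.*

**This statement is false as printed.** Take

$$H=C=\mathbb R,\quad A=0,\quad k=1,\quad Sx=-x,\quad \alpha_n=\beta_n=0,\quad \lambda_n=\tfrac12,\quad x_0=1.$$

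Every hypothesis holds, with $\Gamma=\{0\}$, but $x_n=y_n=(-1)^n$. The proof in Ref. 4 applies a lemma of Schu (Ref. 5) that requires $\alpha_n$ to stay away from $0$, and so it tacitly assumes $\liminf\alpha_n>0$.

In this paper we assume only $\Gamma\ne\emptyset$ and (2). We prove that the conclusion of Statement 1.2 holds if and only if $x_{n+1}-x_n$ tends weakly to $0$, and that this is so whenever $\liminf\alpha_n>0$. The result therefore covers every instance in which the printed conclusion is true. It contains Theorem 1.1. It also contains Statement 1.2 with the missing hypothesis restored and with the assumptions on $\sum_n\beta_n^2$ and $\{Ax_n\}$ deleted. For $A=0$ and $\alpha_n\equiv0$, the criterion is due to Bruck (Ref. 6).

The proofs in Refs. 2 and 4 use the maximal monotonicity of $A$ plus the normal cone of $C$, the demiclosedness principle, Opial's property and Schu's lemma. Minty's lemma (Ref. 7) and the general theory of Fejér monotone iterations (Refs. 8–9) can shorten that route. One still treats $A$ and $S$ separately: a residual for each is shown to vanish, and two limiting arguments place the weak cluster points in $\Omega$ and in $F(S)$.

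We describe $\Gamma$ by one family of affine inequalities, which the iterates satisfy up to an error. One passage to the limit then gives both memberships. We never estimate $x_n-Sx_n$, nor show that the two projected points of an extragradient step approach each other. None of the results just named is invoked.

The symbols $\to$ and $\rightharpoonup$ indicate convergence in norm and weak convergence.

## 2. Preliminaries

We need only basic Hilbert space facts (see Ref. 8). Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and

$$\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2.\tag{3}$$

The projection onto a nonempty closed convex set $D$ is nonexpansive, and a point $q\in D$ equals $P_Du$ exactly when

$$\langle u-q,v-q\rangle\le0,\quad\forall v\in D.\tag{4}$$

Expanding the squares, we may also write this as

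$$\|v-q\|^2\le\|u-v\|^2-\|u-q\|^2,\quad\forall v\in D.\tag{5}$$

Replacing $u$ by $(1-\beta)u+\beta q$ multiplies the left side of (4) by $1-\beta$. This gives the classical identity

$$P_C[(1-\beta)u+\beta P_Cu]=P_Cu,\quad\forall u\in H,\ \beta\in[0,1].\tag{6}$$

In particular, $\beta_n$ has no effect in (1), which is therefore the iteration of Theorem 1.1.

**Lemma 2.1.** *Let $\lambda>0$. A point $w\in C$ belongs to $\Gamma$ if and only if*

$$\|w-v\|^2-\|w-Sv\|^2+2\lambda\langle Av,v-w\rangle\ge0,\quad\forall v\in C.\tag{7}$$

*Consequently, $\Gamma$ is closed and convex.*

**Proof.** If $w\in\Gamma$, then $\|w-Sv\|\le\|w-v\|$ and $\langle Av,v-w\rangle\ge\langle Aw,v-w\rangle\ge0$, so (7) holds.

Conversely, assume (7). The choice $v=w$ gives $Sw=w$. The choice $v=w+s(u-w)$, with $u\in C$ and $0<s\le1$, gives

$$s\|u-w\|^2+2\lambda\langle A(w+s(u-w)),u-w\rangle\ge0.$$

Letting $s\to0$ yields $w\in\Omega$.

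Finally, the function $w\mapsto\|w-v\|^2-\|w-Sv\|^2$ is continuous and affine, since $\|w\|^2$ cancels. Hence (7) defines a closed convex subset of $C$. □

**Lemma 2.2.** *Let $x\in C$, $\lambda>0$, $y=P_C(x-\lambda Ax)$ and $t=P_C(x-\lambda Ay)$. Then, for every $v\in C$,*

$$\|t-v\|^2\le\|x-v\|^2+2\lambda\langle Av,v-y\rangle-(1-\lambda^2k^2)\|x-y\|^2.$$

**Proof.** Apply (4) to $t$ with test point $v$, and to $y$ with test point $t$:

$$\begin{aligned}2\lambda\langle Ay,t-v\rangle&\le2\langle x-t,t-v\rangle=\|x-v\|^2-\|x-t\|^2-\|t-v\|^2,\\ 2\lambda\langle Ax,y-t\rangle&\le2\langle x-y,y-t\rangle=\|x-t\|^2-\|x-y\|^2-\|t-y\|^2.\end{aligned}$$

Their sum can be written as

$$\|t-v\|^2+\|x-y\|^2\le\|x-v\|^2+2\lambda\langle Ay,v-y\rangle+\big[2\lambda\langle Ax-Ay,t-y\rangle-\|t-y\|^2\big].$$

The bracket is at most $\lambda^2\|Ax-Ay\|^2\le\lambda^2k^2\|x-y\|^2$, and $\langle Ay,v-y\rangle\le\langle Av,v-y\rangle$ by monotonicity. □

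**Remark 2.1.** For $S=I$, Lemma 2.1 is Minty's lemma (Ref. 7), whose line segment argument we have used. For $A=0$, it says that the fixed points of $S$ are its attractive points in $C$, in the sense of Takahashi and Takeuchi (Ref. 10). The cancellation of $\|w\|^2$ is familiar from Hilbert space proofs of demiclosedness and of nonlinear ergodic theorems. Lemma 2.2 is Korpelevich's estimate with the test point left free, as in Nemirovski's analysis (Ref. 11).

Our simplification comes from adding Minty's condition to the attractive point condition. The sum (7) still characterizes $\Gamma$, and it is exactly what one step of (1) produces in the limit.

## 3. Weak Convergence Theorem

We now prove the corrected form of Statement 1.2.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, let $A:C\to H$ be monotone and $k$-Lipschitz, and let $S:C\to C$ be nonexpansive, with $\Gamma=F(S)\cap\Omega\ne\emptyset$. Define $\{x_n\}$ and $\{y_n\}$ by (1), where $\alpha_n,\beta_n\in[0,1]$, $\lambda_n\in(0,1/k)$, and (2) holds. Then $P_\Gamma x_n$ converges in norm to a point $z\in\Gamma$, and:*

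*(a) $x_n\rightharpoonup z$ and $y_n\rightharpoonup z$ if and only if $x_{n+1}-x_n\rightharpoonup0$;*

*(b) if $\liminf_{n\to\infty}\alpha_n>0$, then $x_n\rightharpoonup z$ and $y_n\rightharpoonup z$.*

**Proof.** By (6), $y_n=P_C(x_n-\lambda_nAx_n)$. Set $t_n=P_C(x_n-\lambda_nAy_n)$ and

$$e_n=\alpha_n\|x_n-St_n\|^2+(1-\lambda_n^2k^2)\|x_n-y_n\|^2\ge0.$$

Let $v\in C$. Expand $\|x_{n+1}-Sv\|^2$ by (3), use $\|St_n-Sv\|\le\|t_n-v\|$, and apply Lemma 2.2. This gives

$$\begin{aligned}&\|x_{n+1}-Sv\|^2-\|x_n-Sv\|^2\\&\qquad\le(1-\alpha_n)\big[\|x_n-v\|^2-\|x_n-Sv\|^2+2\lambda_n\langle Av,v-y_n\rangle-e_n\big].\end{aligned}\tag{8}$$

First take $v=p\in\Gamma$. Since $Sp=p$ and $\langle Ap,p-y_n\rangle\le0$,

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\alpha_n)e_n.\tag{9}$$

So $\|x_n-p\|$ is nonincreasing and $\{x_n\}$ is bounded. In view of (2), we also get $\sum_ne_n<\infty$ and $x_n-y_n\to0$.

Put $z_n=P_\Gamma x_n$ and $d_n=\|x_n-z_n\|$. For $m\ge n$, (5) and (9) give

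$$\|z_n-z_m\|^2\le\|x_m-z_n\|^2-d_m^2\le d_n^2-d_m^2.$$

Thus $\{d_n\}$ is nonincreasing and $\{z_n\}$ is a Cauchy sequence. Call its limit $z\in\Gamma$.

We claim that, for any subsequence,

$$x_{n_i}\rightharpoonup w\ \text{ and }\ x_{n_i+1}-x_{n_i}\rightharpoonup0\quad\Longrightarrow\quad w=z.\tag{10}$$

Here $w\in C$ and $y_{n_i}\rightharpoonup w$. Passing to a further subsequence, we may assume $\lambda_{n_i}\to\lambda>0$. Fix $v\in C$. The left side of (8) equals

$$\|x_{n+1}-z\|^2-\|x_n-z\|^2+2\langle x_{n+1}-x_n,z-Sv\rangle,$$

which tends to $0$ along $\{n_i\}$. Since $x\mapsto\|x-v\|^2-\|x-Sv\|^2$ is continuous and affine, the bracket in (8) tends along $\{n_i\}$ to the left side of (7). As $\liminf(1-\alpha_n)>0$, this limit is nonnegative. Hence $w\in\Gamma$ by Lemma 2.1. Now (4) gives

$$\|w-z\|^2=\lim_{i\to\infty}\langle x_{n_i}-z_{n_i},w-z_{n_i}\rangle\le0,$$

which proves (10).

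If $x_{n+1}-x_n\rightharpoonup0$, then by (10) the bounded sequence $\{x_n\}$ has $z$ as its only weak subsequential limit. So $x_n\rightharpoonup z$, and hence $y_n\rightharpoonup z$. The converse is immediate, and (a) follows.

If $\liminf\alpha_n>0$, then $e_n\to0$ forces $\|x_{n+1}-x_n\|\le\|x_n-St_n\|\to0$. Thus (b) follows from (a). □

**Remark 3.1.** The Cauchy estimate for $\{z_n\}$, and its use in identifying the weak limit, are standard for Fejér monotone sequences; see Ref. 1 and Chapter 5 of Ref. 8.

We close with two applications in which $\liminf\alpha_n$ may be zero.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, suppose that $\dim H<\infty$ and $\sum_n\alpha_n=\infty$. Then $x_n\to z$ and $y_n\to z$. Conversely, for every summable sequence $\{\alpha_n\}\subset[0,1]$, there are admissible data in $\mathbb R^2$ for which this conclusion fails.*

**Proof.** We have $\sum_n\alpha_n\|x_{n+1}-x_n\|^2\le\sum_ne_n<\infty$. Hence $x_{n_i+1}-x_{n_i}\to0$ along some subsequence, and we may assume that $\{x_{n_i}\}$ converges. Its limit is $z$ by (10). Since $\|x_n-z\|$ is nonincreasing, $x_n\to z$, and so $y_n\to z$.

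For the converse, take $C=\mathbb R^2$, $A=0$ and $x_0\ne0$, and let $S$ be the rotation through $\pi/2$. Then $\Gamma=\{0\}$ and

$$\|x_{n+1}\|^2=\big(1-2\alpha_n(1-\alpha_n)\big)\|x_n\|^2.$$

Each factor is at least $1/2$ and $\sum_n\alpha_n<\infty$, so $\lim_n\|x_n\|>0$. □

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, suppose that $S$ is firmly nonexpansive, that is,*

$$\|Su-Sv\|^2\le\|u-v\|^2-\|(u-Su)-(v-Sv)\|^2,\quad\forall u,v\in C.$$

*Then $x_n\rightharpoonup z$ and $y_n\rightharpoonup z$.*

**Proof.** Lemma 2.2 gives $\|t_n-z\|\le\|x_n-z\|$. Together with (3) and firm nonexpansiveness, this yields

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(1-\alpha_n)\|t_n-St_n\|^2,$$

so $t_n-St_n\to0$. Moreover, $\|t_n-y_n\|\le\lambda_nk\|x_n-y_n\|\to0$. Therefore $\|x_{n+1}-x_n\|\le\|x_n-St_n\|\to0$, and Theorem 3.1(a) applies. □

**Remark 3.2.** Resolvents of maximal monotone operators are firmly nonexpansive. Hence Corollary 3.2, with $C=H$, shows that Theorem 3.2 of Ref. 4 is true as printed. By contrast, Corollary 3.1 of Ref. 4 is refuted by the example in Section 1.

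**Remark 3.3.** For $A=0$, the condition $\sum_n\alpha_n(1-\alpha_n)=\infty$ is known to give weak convergence in every Hilbert space (Ref. 12). We do not decide whether, for general $A$ in infinite dimensions, $\sum_n\alpha_n=\infty$ can replace $\liminf\alpha_n>0$ in Theorem 3.1(b).
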